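\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\let\hat\widehat
\renewcommand\P{\mathsf{P}}
\newcommand\R{\mathbb{R}}
\newcommand\cH{\mathcal{H}}
\newcommand\cV{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\title{Density Ranking Converges Only for Mixtures of Anchors, Roads and Areas: An Ordinal Density Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Density ranking orders locations by a kernel density estimate. It is known to converge under the activity space model of Chen and Dobra, which is a mixture of point masses, distributions on curves, and a planar density. In this paper we prove that this structure is also necessary. Among planar distributions whose local masses follow power laws with arbitrary real exponents, density ranking can converge pointwise only for such mixtures. This is an ordinal form of the density theorems of Besicovitch, Marstrand and Preiss: no density is assumed to exist, and only the order of pairs of locations is assumed to settle. The result covers the uniform, Epanechnikov and quartic kernels, and is false for the Gaussian kernel. It holds in every dimension if finitely many elliptical windows are used. The main step is a new criterion, which says that a single flat blow-up attaining the lower density implies rectifiability. This criterion also yields Preiss's theorem without any analysis of uniform measures at infinity. We illustrate the results with fractal activity spaces and L\'evy flights.
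\end{abstract}

\section{Introduction}

The locations that a person visits are not spread smoothly over a map. Much of the day is spent at a few anchor locations, some of it on roads, and the rest in open areas. \citet{CD} model GPS records by a mixture with one component for each of these three elements. Under this model the kernel density estimator (KDE) diverges at anchors and along roads. The rank of a location with respect to the KDE nevertheless converges, and their activity spaces and summary curves are all built from this rank.

The appeal of density ranking is that it needs no normalization. The analyst never specifies a dimension, and the output does not change if a different increasing function is applied to the KDE at each bandwidth. One might therefore hope that the mixture model is only a convenience, and that ranks converge for singular distributions of many other kinds. The question matters because competing descriptions of human mobility involve fractional dimensions. Examples are fractal settlements \citep{BL} and L\'evy flights \citep{BHG}.

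We show that this hope fails. If local masses follow power laws and the density ranking converges pointwise to any limit, then the exponents belong to $\{0,1,2\}$, and the distribution consists of atoms, a density on countably many curves, and a planar density. Thus anchors, roads and areas can be deduced from the convergence of the method that was designed to measure them. The classical density theorems do not give this conclusion, since ranks discard the numerical values on which those theorems rely. We prove a rectifiability criterion that needs only a one-sided bound on these values.

We proceed as follows. Section~\ref{sec:earlier} reviews earlier results and their limitations. Section~\ref{sec:DR} defines density ranking and rank stability, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:ex} contains applications and counterexamples, and Section~\ref{sec:disc} concludes. The assumptions are listed in Appendix~\ref{sec:ass}, and the proofs are in Appendix~\ref{sec:proofs}.

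\section{Earlier results on densities of singular distributions}\label{sec:earlier}

We write $B(x,r)$ for a closed ball and $\cH^k$ for $k$-dimensional Hausdorff measure. A measure on $\R^d$ is \emph{$k$-rectifiable} if it is absolutely continuous with respect to $\cH^k$ and is carried by countably many $k$-dimensional $C^1$ submanifolds. For $k=0$ this means that it is atomic.

\subsection{Consistency under a geometric model}
\citet{Chen} proved that density ranking is consistent for mixtures of smooth densities on smooth manifolds. \citet{CD} allowed roads to intersect. \citet{Ken} studied the KDE on rectifiable sets. All these results assume the geometry from the start. \citet{KSRW} bounded the fluctuations of the KDE around its mean for general distributions, but such bounds do not say whether the ordering defined by the mean has a limit.

\subsection{Density theorems}
Suppose that $\mu(B(x,r))/r^s$ has a positive and finite limit at $\mu$-almost every $x$. Then $s$ is an integer \citep{Mar64} and $\mu$ is $s$-rectifiable \citep{Pre}. The case of planar sets of finite length goes back to \citet{Bes}. Preiss also showed that it suffices for the upper and lower limits to be close, and \citet{TT} replaced the limit by a condition on differences of density ratios. These hypotheses control the ratio from both sides at all small scales.

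The hardest step in Preiss's proof shows that a uniform measure which is flat at infinity is flat. This leads to the Marstrand--Mattila criterion, which requires \emph{all} blow-ups to be flat \citep[Chapter 16]{Mat}. \citet{Pig} recently simplified that step, under a two-sided assumption on Gaussian averages. Convergence of ranks does not directly supply any of these hypotheses.

\section{Density ranking and rank stability}\label{sec:DR}

Let $X_1,\ldots,X_n$ be independent draws from a distribution $\P$ on $\R^d$, with empirical distribution $\hat\P_n$. We use the kernel $K(t)=(1-t^2)^m\,{\sf I}(t\le 1)$ with $m\ge0$. The choice $m=2$ is the quartic kernel of \citet{CD}. A vector $v\in\R^d$ defines an elliptical window through $|z|_v^2=|z|^2+(v\cdot z)^2$. For a measure $\mu$ we set
$$
M^v_\mu(x,h)=\int K\!\left(\frac{|z-x|_v}{h}\right)d\mu(z),\qquad \kappa_k=\int_{\R^k}K(|z|)\,dz .
$$
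We omit $v$ when $v=0$, which is the usual round window. With bandwidth $h_n$, the KDE is proportional to $\hat M_n(x)=M^v_{\hat\P_n}(x,h_n)$, and the density ranking is
$$
\hat\alpha_v(x)=\frac1n\sum_{i=1}^n{\sf I}\big(\hat M_n(X_i)\le \hat M_n(x)\big).
$$

For $x$ and $y$ in the support of $\P$, we write
$$
x\preceq y\qquad\text{if}\qquad \limsup_{n\to\infty}\frac{M^v_\P(x,h_n)}{M^v_\P(y,h_n)}\le 1 .
$$
We say that $\P$ is \emph{rank stable} for the window $v$ along $(h_n)$ if $x\preceq y$ or $y\preceq x$ for $\P\otimes\P$-almost every pair. This is a weak requirement. It allows ties, and it only forbids two locations to overtake each other infinitely often by a fixed factor.

The windows that we need are
$$
\cV_d=\{0\}\quad\text{for }d\le2,\qquad \cV_d=\{0\}\cup\{e_i+e_j:1\le i\le j\le d\}\quad\text{for }d\ge3,
$$
where $e_1,\ldots,e_d$ is the standard basis. For GPS data only the round window is involved.

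\section{Necessity of the mixture model}\label{sec:main}

We call $\P$ a \emph{rectifiable mixture} if
$$
\P=\pi_0\P_0+\pi_1\P_1+\cdots+\pi_d\P_d,
$$
where $\pi_k\ge0$ and $\P_k$ is a $k$-rectifiable distribution. For $d=2$ this is the model of \citet{CD} without their finiteness and smoothness conditions: $\P_0$ describes anchors, $\P_1$ roads, and $\P_2$ areas.

Our only assumption on $\P$ is (D) from Appendix~\ref{sec:ass}. It says that $\P(B(x,h))$ is of order $h^{\omega(x)}$ in probability, for an exponent $\omega(x)$ that takes countably many real values. It does not mention curves or manifolds.

\begin{thm}\label{thm:main}
Under assumptions (K), (H1) and (D) from Appendix~\ref{sec:ass}, the following are equivalent.
\begin{itemize}
\item[(a)] $\P$ is rank stable along $(h_n)$ for every $v\in\cV_d$.
\item[(b)] $\P$ is a rectifiable mixture.
\item[(c)] For every $v$ and $\P$-almost every $x$, the ratio $M^v_\P(x,h)/h^{\omega(x)}$ has a positive and finite limit as $h\to0$.
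\end{itemize}
\end{thm}

The substance of Theorem~\ref{thm:main} is that (a) implies (b). The implication from (a) to (c) has a direct interpretation. Passing to ranks removes the unknown power of $h$, but it never produces convergence where the correctly normalized KDE has none.

The next result transfers this to the estimator. A single bandwidth sequence, such as $h_n=n^{-1/(d+4)}$, is enough, and nothing is assumed about the limit function.

\begin{thm}\label{thm:est}
Assume (K), (H1--2) and (D) from Appendix~\ref{sec:ass}.
\begin{itemize}
\item[(i)] Suppose that for each $v\in\cV_d$ there is a function $\alpha_v$ such that $\hat\alpha_v(x)\overset{P}{\to}\alpha_v(x)$ for $\P$-almost every $x$. Then $\P$ is a rectifiable mixture.
\item[(ii)] Suppose only that $\int|\hat\alpha-\alpha|^2\,d\P\overset{P}{\to}0$ for the round window and some function $\alpha$. Then $\omega(x)$ is an integer for $\P$-almost every $x$.
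\item[(iii)] Conversely, let $\P$ be a rectifiable mixture and let $v\in\cV_d$. Suppose there are no ties, so that the pairs $x\ne y$ with $x\preceq y\preceq x$ form a null set. Then $\hat\alpha_v(x)$ converges to $\P\{y:y\preceq x\}$ in both of the senses above.
\end{itemize}
\end{thm}

Part (iii) is a routine extension of \citet{Chen}, which we include to complete the picture. For the round window its limit ranks lower dimensions higher, and ranks by density within each dimension.

The geometric step behind these theorems is of independent interest. For a measure $\mu$ and an integer $k\ge1$, we define the blow-ups and the lower density by
$$
\mu^{x,r}(A)=r^{-k}\mu(x+rA),\qquad \theta_*(x)=\liminf_{h\to0}\frac{M_\mu(x,h)}{\kappa_kh^k}.
$$
When $m=0$, $\theta_*$ is the usual lower $k$-density. Convergence of measures always means vague convergence.

\begin{thm}\label{thm:flat}
Under assumption (K) there is $\epsilon=\epsilon(k,m)>0$, independent of $d$, with the following property. Let $\mu$ be a finite Borel measure on $\R^d$ with $0<\theta_*<\infty$ $\mu$-almost everywhere. Then $\mu$ is $k$-rectifiable if and only if, for $\mu$-almost every $x$, there are a sequence $r_i\to0$, a $k$-plane $V$ and a constant $c$ such that
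$$
\mu^{x,r_i}\to c\,\cH^k|_V\qquad\text{and}\qquad 0<c\le(1+\epsilon)\,\theta_*(x).
$$
\end{thm}

Theorem~\ref{thm:flat} asks for flatness along one sequence of scales, which may be arbitrarily sparse. It places no condition on the upper density. If the density exists, then flat blow-ups exist almost everywhere by Marstrand's argument \citep[Chapter 14]{Mat}, and they automatically have $c=\theta_*(x)$. Hence Theorem~\ref{thm:flat} contains Preiss's rectifiability theorem. Our proof uses neither that theorem nor the Marstrand--Mattila criterion.

The idea is as follows. We project the measure onto a plane close to $V$, which can only increase kernel masses. A purely unrectifiable set would project onto a null set, and such a set has holes everywhere. Using the harmonic extension of the projected measure, we show that the lower density bound forces a definite excess of mass near each hole. The maximum principle adds up these excesses and contradicts $c\le(1+\epsilon)\theta_*$.

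\section{Examples}\label{sec:ex}

\subsection{Fractal activity spaces}
Let $E\subset\R^2$ be a compact set with $\cH^s(E\cap B(x,r))\asymp r^s$ for $x\in E$ and $r\le1$. Self-similar sets with the open set condition are examples. Every distribution that has a density with respect to $\cH^s|_E$ satisfies (D), by Lebesgue differentiation. If $s$ is not an integer, Theorem~\ref{thm:est} shows that the density ranking has no limit, whatever the density is. If $E$ is the four-corner Cantor set, for which $s=1$, it has no pointwise limit. Random fractals are covered as well.

\begin{cor}\label{cor:levy}
Let $\P$ be the occupation measure over $[0,1]$ of an isotropic $s$-stable L\'evy process in the plane, where $0<s<2$ and $s\ne1$. Assume (K) and (H1--2). For almost every path there is no function $\alpha$ with $\int|\hat\alpha-\alpha|^2\,d\P\overset{P}{\to}0$.
\end{cor}

\subsection{The role of the kernel and of the windows}
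Neither the restriction on the kernel nor the use of additional windows for $d\ge3$ can simply be dropped.

\begin{prop}\label{prop:sharp}
In each of the following settings there is a distribution that satisfies (D) with $\omega\equiv1$, is rank stable for the round window along every sequence $h_n\to0$, and is not a rectifiable mixture:
(a) $d=2$ with the Gaussian kernel;
(b) $d=3$ with the quartic kernel.
\end{prop}

Part (a) shows that Theorem~\ref{thm:main} is not a formal consequence of the density theorems. Those theorems remain true when the density is computed with a Gaussian kernel, whereas the ordinal theorem does not.

\section{Discussion}\label{sec:disc}

Within the class of planar power law distributions, and up to ties, the mixture of anchors, roads and areas is the exact domain on which density ranking is pointwise consistent. Outside this domain, a positive proportion of pairs of locations keep exchanging their order as the bandwidth shrinks. This happens at the population level, so more data cannot remove it. Activity spaces computed from such distributions are still meaningful at a stated resolution, but the bandwidth is then part of their definition.

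Our results have limitations. They are qualitative, and they concern independent observations without measurement error. From integrated consistency we deduce integer dimensions, but not rectifiability. Some assumption like (D) is needed. Indeed, \citet[Section 6]{Pre} gives measures whose ball masses are asymptotically proportional to a function that is not a power, and these are rank stable for the uniform kernel. It would be interesting to know whether the frequency of rank reversals over a finite range of bandwidths can be turned into a test of the mixture model.

\begin{thebibliography}{99}
\bibitem[Batty and Longley(1994)]{BL} Batty, M. and Longley, P. (1994). \emph{Fractal Cities}. Academic Press.
\bibitem[Besicovitch(1938)]{Bes} Besicovitch, A. S. (1938). On the fundamental geometrical properties of linearly measurable plane sets of points (II). \emph{Math. Ann.} 115, 296--329.
\bibitem[Brockmann et al.(2006)]{BHG} Brockmann, D., Hufnagel, L. and Geisel, T. (2006). The scaling laws of human travel. \emph{Nature} 439, 462--465.
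\bibitem[Chen(2019)]{Chen} Chen, Y.-C. (2019). Generalized cluster trees and singular measures. \emph{Ann. Statist.} 47, 2174--2203.
\bibitem[Chen and Dobra(2020)]{CD} Chen, Y.-C. and Dobra, A. (2020). Measuring human activity spaces from GPS data with density ranking and summary curves. \emph{Ann. Appl. Stat.} 14, 409--432. arXiv:1708.05017.
\bibitem[Kendrick(2025)]{Ken} Kendrick, J. (2025). Density estimation on rectifiable sets. arXiv:2505.23023.
\bibitem[Kim et al.(2019)]{KSRW} Kim, J., Shin, J., Rinaldo, A. and Wasserman, L. (2019). Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. \emph{Proc. ICML}. arXiv:1810.05935.
\bibitem[Kirchheim and Preiss(2002)]{KP} Kirchheim, B. and Preiss, D. (2002). Uniformly distributed measures in Euclidean spaces. \emph{Math. Scand.} 90, 152--160.
\bibitem[Korevaar and Meyers(1994)]{KM} Korevaar, J. and Meyers, J. L. H. (1994). Logarithmic convexity for supremum norms of harmonic functions. \emph{Bull. London Math. Soc.} 26, 353--362.
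\bibitem[Laurain and Petrache(2019)]{LP} Laurain, P. and Petrache, M. (2019). Classification of uniformly distributed measures of dimension 1 in general codimension. arXiv:1905.09601.
\bibitem[Marstrand(1961)]{Mar61} Marstrand, J. M. (1961). Hausdorff two-dimensional measure in 3-space. \emph{Proc. London Math. Soc.} (3) 11, 91--108.
\bibitem[Marstrand(1964)]{Mar64} Marstrand, J. M. (1964). The $(\varphi,s)$ regular subsets of $n$-space. \emph{Trans. Amer. Math. Soc.} 113, 369--392.
\bibitem[Mattila(1975)]{Mat75} Mattila, P. (1975). Hausdorff $m$ regular and rectifiable sets in $n$-space. \emph{Trans. Amer. Math. Soc.} 205, 263--274.
\bibitem[Mattila(1995)]{Mat} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
\bibitem[Pigati(2026)]{Pig} Pigati, A. (2026). Gaussian rigidity and width of measures, with an application to Preiss's theorem. arXiv:2610.20385.
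\bibitem[Preiss(1987)]{Pre} Preiss, D. (1987). Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.} 125, 537--643.
\bibitem[Tolsa and Toro(2015)]{TT} Tolsa, X. and Toro, T. (2015). Rectifiability via a square function and Preiss' theorem. \emph{Int. Math. Res. Not.} 2015, 4638--4662.
\end{thebibliography}

\appendix

\section{Theoretical assumptions}\label{sec:ass}

\begin{itemize}
\item[\bf(K)] For some real $m\ge0$, $K(t)=(1-t^2)^m$ on $[0,1]$ and $K(t)=0$ for $t>1$.
\item[\bf(H1)] $h_n\to0$ and $h_{n+1}/h_n\to1$.
\item[\bf(H2)] $nh_n^d\to\infty$.
\item[\bf(D)] There is a Borel function $\omega:\R^d\to[0,d]$ with countably many values such that
$$
\lim_{L\to\infty}\limsup_{h\to0}\ \P\left\{x:\left|\log\frac{\P(B(x,h))}{h^{\omega(x)}}\right|>L\right\}=0 .
$$
\end{itemize}

Assumption (K) includes the uniform, Epanechnikov, quartic and triweight kernels. Assumption (H1) ensures that the bandwidths skip no range of scales. Assumption (H2) ensures that a typical window contains many observations. Assumption (D) holds for every rectifiable mixture. It is stated in probability, rather than pointwise, so that it also covers random fractals.

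\section{Proofs of theoretical results}\label{sec:proofs}

We write $|A|$ for the Lebesgue measure of a set $A$. The function $M^v_\mu(x,\cdot)$ is nondecreasing and right continuous. We use three further elementary facts.
\begin{itemize}
\item[(F1)] For $v\in\cV_d$ we have $(3/4)^m\mu(B(x,h/5))\le M^v_\mu(x,h)\le\mu(B(x,h))$.
\item[(F2)] If $\mu_i\to\nu$ and $z_i\to z$, then $M^v_{\mu_i}(z_i,\rho)\to M^v_\nu(z,\rho)$ for all but countably many $\rho$.
\item[(F3)] If $\nu$ has polynomial growth, then the values $M_\nu(z,\rho)$ for almost all $\rho$ determine $\nu(B(z,\rho))$ for all $\rho$. This follows from uniqueness of Laplace transforms and the identity
$$
\int_0^\infty\tau^mM_\nu(z,\sqrt\tau)\,e^{-t\tau}d\tau=\frac{\Gamma(m+1)}{t^{m+1}}\int e^{-t|y-z|^2}d\nu(y).
$$
\end{itemize}

We freely use the differentiation theory of Radon measures \citep[Chapter 2]{Mat}. A set is \emph{purely $k$-unrectifiable} if it meets every $k$-dimensional $C^1$ submanifold in an $\cH^k$-null set. We quote three theorems.
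\begin{itemize}
\item[(T1)] (Besicovitch--Federer; \citealp[Theorem 18.1]{Mat}.) Let $E$ be compact and purely $k$-unrectifiable, with $\cH^k(E)<\infty$. Then the orthogonal projection of $E$ onto almost every $k$-plane is $\cH^k$-null.
\item[(T2)] \citep{KP}. Let $\nu\ne0$ be a Radon measure with support $Z$, such that $\nu(B(z,\rho))$ does not depend on $z\in Z$ for any $\rho>0$. Then $Z$ is a real analytic variety, and $\nu=c\,\cH^k|_Z$ for some integer $k$ and some $c>0$. Moreover, there is an open set $G$ with $\nu(G^c)=0$ such that $Z\cap G$ is a $k$-dimensional analytic submanifold.
\item[(T3)] (The three spheres inequality, applied along a chain of balls; \citealp{KM}.) Let $Q$ be a closed ball and $D$ a compact set in an open half-space. There are $C$, $\beta\in(0,1)$ and a compact subset $D'$ of the half-space such that $\sup_D|u|\le C(\sup_Q|u|)^\beta(\sup_{D'}|u|)^{1-\beta}$ for every harmonic $u$.
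\end{itemize}

\subsection{Three geometric lemmas}

Let $\mathcal P(x,y)=c_k\,y\,(y^2+|x|^2)^{-(k+1)/2}$ be the Poisson kernel of the half-space $\mathbb H=\R^k\times(0,\infty)$. Consider a Radon measure $\sigma$ on $\R^k$ and a nonempty closed set $F\subset\R^k$, and put
$$
U(x,y)=\int\mathcal P(x-t,y)\,d\sigma(t),\qquad W(x,y)=\int_{F^c}\mathcal P(x-t,y)\,d\sigma(t).
$$
We call $(\sigma,F)$ \emph{admissible} if $U$ is finite and $M_\sigma(x,\rho)\ge\kappa_k\rho^k$ for all $x\in F$ and $\rho>0$. The rescaled pair $(\sigma^{x,r},(F-x)/r)$ is then admissible too, and its Poisson integrals are $U(x+r\,\cdot,r\,\cdot)$ and $W(x+r\,\cdot,r\,\cdot)$.

\begin{lem}\label{lem:harm}
There is $\epsilon_0=\epsilon_0(k,m)\in(0,1)$ with the following property. If $(\sigma,F)$ is admissible, $\dist(x,F)<\epsilon_0$ for all $|x|\le1$, and $U(0,1)+W(0,1)<1+\epsilon_0$, then $|F|>0$.
\end{lem}

\begin{proof}
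The function $u=U-1$ is harmonic on $\mathbb H$, and $u\ge-1$.

{\bf Step 1: vertical lines over $F$.} Put $b=(k+1)/2$ and $a=k+2m+2$. By the beta integral, $(y^2+|t|^2)^{-b}$ is a constant multiple of $\int_{|t|^2}^\infty(\tau-|t|^2)^m(y^2+\tau)^{-b-m-1}d\tau$. We integrate this identity against $\sigma$ and against Lebesgue measure, and subtract. This gives
\begin{equation}\label{eq:rep}
y^a u(x,y)=C_{k,m}\int_0^\infty\left(\frac{y^2}{y^2+\tau}\right)^{b+m+1}\tau^m\left[M_\sigma(x,\sqrt\tau)-\kappa_k\tau^{k/2}\right]d\tau
\end{equation}
with $C_{k,m}>0$. The bracket is nonnegative when $x\in F$. Therefore
\begin{equation}\label{eq:vert}
0\le u(x,y)\le(y'/y)^a\,u(x,y')\qquad\text{for }x\in F,\ 0<y\le y'.
\end{equation}

{\bf Step 2: a hole forces an excess.} Let $Q(r)$ be the closed ball in $\R^{k+1}$ with center $o=(0,1)$ and radius $r$. Let $\beta=\beta(k)$ be the exponent in (T3) for $Q=Q(1/8)$ and $D=B(0,2)\times\{1\}$. Fix an integer $j\ge(a+1)/\beta$, and define
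$$
\ell(x,y)=\max_{x'\in B(x,y)}\dist(x',F).
$$
We claim that there is an integer $N=N(k,m)\ge8j$ such that every admissible pair satisfies
\begin{equation}\label{eq:claim}
\ell(x,y)=y/N\quad\Longrightarrow\quad u(x,y)+W(x,y)>N^{-j}.
\end{equation}
Suppose not. After rescaling, for every $N\ge8j$ there is an admissible pair with $\ell(o)=1/N$ and $u(o)+W(o)\le N^{-j}$. In what follows, $C$ denotes constants that depend only on $k$ and $m$.

We first show that $u$ is very small near $o$. For $0\le l\le j$ let $r_l=1/4+l/(4j)$, and let $q_l$ be the maximum of the negative part of $u$ on $Q(r_l)$. Then $q_j\le1$. The function $u+q_{l+1}$ is nonnegative and harmonic on $Q(r_{l+1})$, and its value at the center is at most $N^{-j}+q_{l+1}$. The Poisson formula for the ball gives
$$
|\nabla u|\le C(N^{-j}+q_{l+1})\quad\text{on }Q\big(r_l+1/(8j)\big).
$$
Every point of $Q(r_l)$ is within distance $1/N\le1/(8j)$ of a point of $F\times(0,\infty)$, where $u\ge0$. Hence $q_l\le CN^{-1}(N^{-j}+q_{l+1})$. After $j$ iterations we obtain $q_0\le CN^{-j}$. Harnack's inequality for $u+q_0$ now gives $|u|\le CN^{-j}$ on $Q(1/8)$. It follows that $W(o)\le CN^{-j}$ as well.

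Since $U\ge0$ and $U(o)\le2$, Harnack's inequality bounds $u$ on compact subsets of $\mathbb H$, uniformly in $N$. By (T3),
$$
|u(x,1)|\le CN^{-\beta j}\le CN^{-a-1}\qquad\text{for }|x|\le2 .
$$

We now descend to the scale of the hole. Choose $x_0\in B(0,1)$ with $\dist(x_0,F)=1/N$. By \eqref{eq:vert},
\begin{equation}\label{eq:small1}
0\le u(x,1/N)\le C/N\qquad\text{for }x\in F\cap B(x_0,1).
\end{equation}
The function $y^k\mathcal P(t,y)$ is nondecreasing in $y$, and $j\ge k+1$. Together with Harnack's inequality this gives
\begin{equation}\label{eq:small2}
W(x_0,1/N)\le N^kW(x_0,1)\le CN^kW(o)\le C/N .
\end{equation}
Put $\sigma_N=\sigma^{x_0,1/N}$ and $F_N=N(F-x_0)$. The set $F_N$ misses the open unit ball and meets the unit sphere. By \eqref{eq:small1}, applied at such a point, the measures $\sigma_N$ are locally uniformly bounded. Along a subsequence, $\sigma_N\to\sigma_\infty$ and $\dist(\cdot,F_N)$ converges locally uniformly. Let $F_\infty$ be the zero set of the limit. It misses the open unit ball and contains a point $z$ with $|z|=1$. By \eqref{eq:small2} we have $\sigma_N|_{F_N^c}\to0$, so $\sigma_\infty$ is supported in $F_\infty$.

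Let $x\in F_\infty$, and take $x_N\in F_N$ with $x_N\to x$. Apply \eqref{eq:rep} to $\sigma_N$ at $(x_N,1)$. The integrand is nonnegative, and the integral tends to $0$ by \eqref{eq:small1}. Fatou's lemma and (F2) give $M_{\sigma_\infty}(x,\rho)=\kappa_k\rho^k$ for almost every $\rho$. By (F1) and (F3),
$$
\sigma_\infty(B(x,\rho))=|B(x,\rho)|\qquad\text{for all }x\in F_\infty,\ \rho>0 .
$$
By differentiation, $\sigma_\infty$ is dominated by Lebesgue measure. It vanishes on the open unit ball, which lies inside $B(z,2)$. Thus $\sigma_\infty(B(z,2))<|B(z,2)|$, a contradiction. This proves \eqref{eq:claim}.

{\bf Step 3: the maximum principle.} Take $\epsilon_0=N^{-j}$. The function $\ell$ is continuous, so $\Omega=\{(x,y)\in\mathbb H:\ell(x,y)<y/N\}$ is open. Define $w=\max\{\epsilon_0-u-W,0\}$ on $\Omega$, and $w=0$ elsewhere. By \eqref{eq:claim}, $w$ vanishes in a neighborhood of every point of $\partial\Omega\cap\mathbb H$. Hence $w$ is continuous and subharmonic on $\mathbb H$, and $0\le w\le2$. The hypotheses say that $o\in\Omega$ and $w(o)>0$. For $0<y<1$ the maximum principle gives
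$$
w(o)\le\int\mathcal P(x,1-y)\,w(x,y)\,dx .
$$
If $x\notin F$, then $w(x,y)=0$ as soon as $y\le N\dist(x,F)$. Letting $y\to0$, we find $0<w(o)\le2\int_F\mathcal P(x,1)\,dx$. Therefore $|F|>0$.
\end{proof}

Contradicting pure unrectifiability by a large projection is an idea of \citet{Mar61} and \citet{Mat75}. Smoothed projections of measures also appear in \citet{Pig}. Lemma~\ref{lem:harm} lets us obtain the large projection from one flat scale.

\begin{lem}\label{lem:proj}
Let $\mu$ be a finite Borel measure on $\R^d$ and let $E$ be compact. Suppose that, for some $\lambda,\bar h>0$,
\begin{equation}\label{eq:low}
M_\mu(x,h)\ge\lambda\kappa_kh^k\qquad\text{for }x\in E,\ 0<h\le\bar h .
\end{equation}
Let $x_0$ be a $\mu$-density point of $E$, and let $\mu^{x_0,r_i}\to\nu$ with $r_i\to0$. Suppose that in some open set $\nu$ equals $c\,\cH^k$ restricted to a nonempty $k$-dimensional $C^1$ submanifold, where $0<c\le(1+\epsilon_0/2)\lambda$. Then $E$ is not purely $k$-unrectifiable.
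\end{lem}

\begin{proof}
We may take $\lambda=1$. By \eqref{eq:low} and the $5r$-covering lemma, $\cH^k|_E\le C\mu$, so $\cH^k(E)<\infty$. Since $x_0$ is a density point, $(\mu|_{E^c})^{x_0,r_i}\to0$. We blow up $\nu$ at a point of the submanifold and take a diagonal sequence. This produces points $x_i$, radii $t_i\to0$ and a $k$-plane $V$ such that $\mu_i=\mu^{x_i,t_i}$ and $E_i=(E-x_i)/t_i$ satisfy
\begin{equation}\label{eq:conv}
\mu_i\to c\,\cH^k|_V,\qquad \mu_i|_{E_i^c}\to0 .
\end{equation}

Suppose that $E$ is purely unrectifiable. By (T1) there are planes $V_i\to V$ whose orthogonal projections $\Pi_i$ map $E_i$ to null sets. We identify $V_i$ with $\R^k$. Let $R\ge2$ and $\Lambda=(4/3)^m/(2^{-k}-4^{-k})$, and define
$$
F_i=\Pi_i\big(E_i\cap B(0,R)\big),\qquad \sigma_i=(\Pi_i)_\#\big(\mu_i|_{B(0,2R)}\big)+\Lambda\,{\sf I}(|t|>R/4)\,dt .
$$

The pair $(\sigma_i,F_i)$ is admissible for large $i$. To see this, take $x\in E_i\cap B(0,R)$. Projection decreases distances and $K$ is nonincreasing, so for $\rho\le R$ we have
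$$
M_{\sigma_i}(\Pi_ix,\rho)\ge M_{\mu_i}(x,\rho)\ge\kappa_k\rho^k .
$$
For $\rho\ge R$, the second term of $\sigma_i$ alone contributes at least
$$
\Lambda(3/4)^m|B(0,1)|\big((\rho/2)^k-(R/4)^k\big)\ge\kappa_k\rho^k .
$$

By \eqref{eq:conv}, $\max_{|x|\le1}\dist(x,F_i)\to0$. The restriction of $\sigma_i$ to $F_i^c$ comes only from $\mu_i|_{E_i^c}$, from the part of $\mu_i$ in $B(0,2R)\setminus B(0,R)$, and from the second term. So \eqref{eq:conv} also gives
$$
\limsup_i\,(U_i+W_i)(0,1)\le c+(c+2\Lambda)\int_{|t|>R/4}\mathcal P(t,1)\,dt .
$$
The right side is less than $1+\epsilon_0$ if $R$ is large. Lemma~\ref{lem:harm} then yields $|F_i|>0$ for large $i$, a contradiction.
\end{proof}

\begin{lem}\label{lem:red}
Let $\mu$ be a finite Borel measure with $0<\theta_*<\infty$ $\mu$-almost everywhere on a Borel set $S$. Suppose that $\mu|_S$ is not $k$-rectifiable. Then there are $\lambda,\bar h>0$ and a compact, purely $k$-unrectifiable set $E\subset S$ with $\mu(E)>0$, such that \eqref{eq:low} holds and $\theta_*\le(1+\epsilon_0/8)\lambda$ on $E$.
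\end{lem}

\begin{proof}
Let $\Sigma$ be a countable union of $k$-dimensional $C^1$ submanifolds that maximizes $\mu(S\cap\Sigma)$. Since $\theta_*<\infty$, differentiation on each submanifold gives $\mu|_{S\cap\Sigma}\ll\cH^k$. Hence $\mu(S\setminus\Sigma)>0$. Almost every point of $S\setminus\Sigma$ satisfies the two required inequalities for some rational $\lambda$ and $\bar h$. So one pair $(\lambda,\bar h)$ works on a compact set $E\subset S\setminus\Sigma$ of positive measure. By maximality, $E$ meets every submanifold in a $\mu$-null set. Since $\cH^k|_E\le C\mu$, the set $E$ is purely unrectifiable.
\end{proof}

\subsection{Blow-ups of rank stable distributions}

The next lemma is a variant of Helly's selection principle. It turns information about order into compactness.

\begin{lem}\label{lem:helly}
Let $f_i:S\to[0,1]$ be Borel functions. Suppose that for $\P\otimes\P$-almost every $(x,y)\in S^2$, either $\limsup(f_i(x)-f_i(y))\le0$ or $\limsup(f_i(y)-f_i(x))\le0$. Then a subsequence of $(f_i)$ converges $\P$-almost everywhere on $S$.
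\end{lem}

\begin{proof}
Put $\chi(x,y)=1$ in the first case and $\chi(x,y)=-1$ otherwise. Then
$$
|f_i(x)-f_i(y)|-\chi(x,y)\big(f_i(y)-f_i(x)\big)\to0\quad\text{almost everywhere.}
$$
Pass to a subsequence with a weak limit $f$ in $L^2(\P|_S)$. For every Borel set $D\subset S$ we obtain
$$
\lim_i\iint_{D^2}|f_i(x)-f_i(y)|=\iint_{D^2}\chi(x,y)\big(f(y)-f(x)\big)\le\iint_{D^2}|f(x)-f(y)|,
$$
with integrals taken against $\P\otimes\P$. Partition $S$ into finitely many sets $D$ on which $f$ oscillates by at most $\delta$. On each of them, the $L^1$ distance from $f_i$ to its mean over $D$ is at most $\delta\P(D)+o(1)$. That mean converges to the mean of $f$ over $D$. Thus $\limsup\int_S|f_i-f|\,d\P\le2\delta$. Hence $f_i\to f$ in $L^1$, and a further subsequence converges almost everywhere.
\end{proof}

A \emph{stratum} is a set $S=\{\omega=s\}$ with $\P(S)>0$. At points of $S$ we normalize blow-ups by $\P^{x,r}(A)=r^{-s}\P(x+rA)$.

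\begin{lem}\label{lem:blow}
Assume (K), (H1) and (D), and let $0\in\cV\subset\cV_d$. Suppose that every subsequence of $(h_n)$ has a further subsequence along which $\P$ is rank stable for all $v\in\cV$. Let $S$ be a stratum with $s>0$. Then $s$ is an integer. Moreover, given any subsequence of $(h_n)$, for $\P$-almost every $x\in S$ there is a further subsequence $(r_i)$ such that $\P^{x,r_i}\to\nu$, where:
\begin{itemize}
\item[(i)] $\nu$ has infinite mass, and its support $Z$ contains $0$;
\item[(ii)] $M^v_\nu(z,\rho)$ and $\nu(B(z,\rho))$ do not depend on $z\in Z$, for all $\rho>0$ and $v\in\cV$;
\item[(iii)] $\nu$ is as in (T2) with $k=s$.
\end{itemize}
\end{lem}

\begin{proof}
Call the given subsequence $(r_i)$. By (H1), for every rational $\rho>0$ there are terms $r_i(\rho)$ of the sequence $(h_n)$ with $r_i(\rho)/r_i\to\rho$. Put $\theta_i=M^v_\P(\cdot,r_i(\rho))/r_i(\rho)^s$. The function $\theta_i/(1+\theta_i)$ is an increasing Lipschitz function of $\log\theta_i$. So Lemma~\ref{lem:helly} applies to it along any subsequence on which $\P$ is rank stable. By a diagonal argument we may assume that, for all rational $\rho$ and all $v\in\cV$,
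\begin{equation}\label{eq:g}
r_i^{-s}M^v_\P(x,r_i(\rho))\to g^v(x,\rho)\qquad\text{for almost every }x\in S.
\end{equation}
By (D), (F1) and Fatou's lemma, the functions $\log(g^v(\cdot,\rho)/\rho^s)$ are finite almost everywhere and are tight, uniformly in $\rho$. Fatou's lemma, applied once more, shows that for almost every $x\in S$
\begin{equation}\label{eq:tight}
\liminf_{\rho\to0}\left|\log\frac{g^0(x,\rho)}{\rho^s}\right|<\infty,\qquad \liminf_{\rho\to\infty}\left|\log\frac{g^0(x,\rho)}{\rho^s}\right|<\infty .
\end{equation}

By the theorems of Egorov and Lusin, almost all of $S$ is covered by countably many compact sets $D$ on which each convergence \eqref{eq:g} is uniform and each limit is continuous. Let $x\in D$ be a $\P$-density point of $D$ that satisfies \eqref{eq:tight}. By \eqref{eq:g} and (F1), the measures $\P^{x,r_i}$ are locally uniformly bounded, so a subsequence converges to some $\nu$. Because $(\P|_{D^c})^{x,r_i}\to0$, every $z\in Z$ is a limit of points $z_i=(x_i-x)/r_i$ with $x_i\in D$. The same is true of $z=0$, with $x_i=x$. For such points,
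$$
M^v_{\P^{x,r_i}}\big(z_i,r_i(\rho)/r_i\big)=r_i^{-s}M^v_\P(x_i,r_i(\rho))\to g^v(x,\rho).
$$
By (F2) and monotonicity,
$$
M^v_\nu(z,\rho')\le g^v(x,\rho)\le M^v_\nu(z,\rho'')\qquad\text{whenever }\rho'<\rho<\rho''.
$$
Right continuity gives $M^v_\nu(z,\cdot)=M^v_\nu(0,\cdot)$. The positivity of $g^0$ and the second half of \eqref{eq:tight} give (i).

By (F1), the masses $\nu(B(z,1/5))$ with $z\in Z$ are bounded, so $\nu$ has polynomial growth. Then (F3) completes (ii). Now (T2) applies, and it gives $M_\nu(0,\rho)\sim c\,\kappa_k\rho^k$ as $\rho\to0$, with $\kappa_0=1$. The first half of \eqref{eq:tight} forces $s=k$.
\end{proof}

\begin{lem}\label{lem:plane}
If $\cV=\cV_d$ in Lemma~\ref{lem:blow}, then $Z$ contains an affine $k$-plane. Consequently $M_\nu(0,\rho)\ge c\,\kappa_k\rho^k$ for all $\rho>0$, where $c$ is the constant in (T2).
\end{lem}

\begin{proof}
The second assertion follows from the first by evaluating $M_\nu$ at a point of the plane. Since $Z$ is analytic, it contains a whole plane or circle as soon as it contains a relatively open piece of it. This settles the case $k=d$.

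{\bf Case of $d\ge3$.} Let $z\in Z\cap G$, and let $\Pi_z$ be the orthogonal projection onto the tangent plane at $z$. Then
$$
\lim_{\rho\to0}\rho^{-k}M^v_\nu(z,\rho)=c\,\kappa_k\,(1+v^{\sf T}\Pi_zv)^{-1/2}.
$$
So $v^{\sf T}\Pi_zv$ does not depend on $z$, for each $v\in\cV_d$. These numbers determine the symmetric matrix $\Pi_z$. The tangent plane is therefore constant, and $Z\cap G$ contains an open piece of a $k$-plane.

{\bf Case of $d=2$ and $k=1$.} This case follows from \citet{LP}, and we include a short version of their argument. If $\gamma(z)$ is the curvature at $z\in Z\cap G$, a Taylor expansion gives
$$
\nu(B(z,\rho))=c\left(2\rho+\gamma(z)^2\rho^3/12+o(\rho^3)\right).
$$
Hence $|\gamma|$ is constant. If it is zero, then $Z$ contains a line. Otherwise every point of $Z\cap G$ lies on a circle of radius $1/|\gamma|$ that is contained in $Z$. These circles form a locally finite family, because $\nu$ is locally finite. Their union is therefore closed and equals $Z$. Since $\nu$ has infinite mass, there is more than one circle.

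Fix one circle $O$, and let $Z'$ be the union of the others. The measure $\nu-c\,\cH^1|_O$ has support $Z'$, and the mass it gives to $B(z,\rho)$ does not depend on $z\in O$. Thus $\dist(z,Z')$ equals a constant $\delta$ on $O$. Only finitely many of the other circles come within distance $\delta$ of $O$. None of them is concentric with $O$, so each is at distance exactly $\delta$ from at most four points of $O$. This is a contradiction.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf (b) implies (c).} Let $\Sigma$ be one of the submanifolds that carry $\P_k$, where $\pi_k>0$. Let $f$ be the density of the absolutely continuous part of $\P$ with respect to $\cH^k|_\Sigma$. By differentiation, at $\P_k$-almost every $x\in\Sigma$ we have $0<f(x)<\infty$ and
\begin{equation}\label{eq:tan}
r^{-k}\P(x+r\,\cdot)\to f(x)\,\cH^k|_{T_x\Sigma}\qquad\text{as }r\to0.
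\end{equation}
Hence $M^v_\P(x,h)/h^k$ has a positive and finite limit, and (D) forces $\omega(x)=k$ almost everywhere.

{\bf (c) implies (a).} For almost every pair, the ratio $M^v_\P(x,h)/M^v_\P(y,h)$ has a limit in $[0,\infty]$.

{\bf (a) implies (b).} By (D), almost every point with $\omega=0$ is an atom. Let $S$ be a stratum with $s>0$. By Lemma~\ref{lem:blow}, $s$ is an integer $k$. It remains to prove that $\P|_S$ is $k$-rectifiable. By (H1) and monotonicity, the lower density $\theta_*$ of $\P$ can be computed along $(h_n)$. It is finite almost everywhere on $S$, by (D) and Fatou's lemma.

We use the following observation twice. Let $E\subset S$ have positive measure. By rank stability and Fubini's theorem, there is $y\in E$ with $\theta_*(y)<\infty$ such that $E_y=\{x\in E:x\preceq y\}$ has positive measure. Along a subsequence $(r_i)$ of $(h_n)$ that realizes $\theta_*(y)$, we then have
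\begin{equation}\label{eq:sync}
\limsup_i\frac{M_\P(x,r_i)}{\kappa_kr_i^k}\le\theta_*(y)\qquad\text{for all }x\in E_y .
\end{equation}
If $E=S\cap\{\theta_*=0\}$ had positive measure, then \eqref{eq:sync} would contradict (D). So $0<\theta_*<\infty$ almost everywhere on $S$.

Suppose that $\P|_S$ is not rectifiable. Take $E$ and $\lambda$ from Lemma~\ref{lem:red}, and then take $y$ and $(r_i)$ as in \eqref{eq:sync}. Choose a density point $x\in E_y$ of $E$ at which Lemma~\ref{lem:blow} provides a limit $\nu$ along a subsequence of $(r_i)$. By Lemma~\ref{lem:plane}, (F2) and \eqref{eq:sync},
$$
c\,\kappa_k\rho^k\le M_\nu(0,\rho)\le\kappa_k\theta_*(y)\qquad\text{for all }\rho<1 .
$$
Thus $c\le\theta_*(y)\le(1+\epsilon_0/8)\lambda$. In the open set $G$, the measure $\nu$ is $c\,\cH^k$ restricted to a submanifold. Lemma~\ref{lem:proj} now shows that $E$ is not purely unrectifiable, a contradiction.
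\end{proof}

Before proving Theorem~\ref{thm:est}, we connect the estimator with rank stability.

\begin{lem}\label{lem:sample}
Assume (K) and (H1--2), and fix $v\in\cV_d$. Suppose that along some subsequence $\hat\alpha_v(x)\overset{P}{\to}\alpha(x)$ for $\P$-almost every $x$. Then $\P$ is rank stable for $v$ along this subsequence.
\end{lem}

\begin{proof}
We drop the index $v$ and write $M_n(x)=M_\P(x,h_n)$. Every distribution satisfies $\liminf_{h\to0}\P(B(x,h))/h^d>0$ at $\P$-almost every $x$. At these points $n\P(B(x,h_n/5))\to\infty$. The variance of $\hat M_n(x)$ is at most $M_n(x)/n$, so
\begin{equation}\label{eq:ratio}
\hat M_n(x)/M_n(x)\overset{P}{\to}1 .
\end{equation}
The ranking $\hat\alpha$ is a nondecreasing function of $\hat M_n$. Hence, for almost every pair with $\alpha(x)<\alpha(y)$, we have $\hat M_n(x)<\hat M_n(y)$ with probability tending to $1$. By \eqref{eq:ratio}, $x\preceq y$. If $x$ or $y$ is an atom, then $M_n(x)/M_n(y)$ has a limit in $[0,\infty]$. It remains to show that the event
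$$
\mathcal E=\{X_1\text{ and }X_2\text{ are not atoms of }\P,\ \alpha(X_1)=\alpha(X_2)\}
$$
has probability zero.

For almost every pair $x\ne y$, consider $\xi_i=K(|X_i-x|_v/h_n)-K(|X_i-y|_v/h_n)$. These variables are bounded by $1$. For large $n$, they are at least $(3/4)^m$ when $X_i\in B(x,h_n/5)$ and at most $-(3/4)^m$ when $X_i\in B(y,h_n/5)$. So $n\,{\rm Var}(\xi_i)\to\infty$, and the central limit theorem gives $\Pr(|\sum_{i\ge3}\xi_i|\le4)\to0$. Conditioning on $X_1$ and $X_2$, we obtain
\begin{equation}\label{eq:anti}
\Pr\big(X_1\ne X_2,\ |\hat M_n(X_1)-\hat M_n(X_2)|\le2/n\big)\to0 .
\end{equation}

Let $\hat\alpha'$ be the ranking computed after replacing $X_1$ by an independent copy. This changes $\hat M_n$ by at most $1/n$, so
$$
|\hat\alpha(X_1)-\hat\alpha'(X_1)|\le\frac1n+\frac1n\sum_{i\ge2}{\sf I}\big(|\hat M_n(X_i)-\hat M_n(X_1)|\le2/n\big).
$$
Also $\hat\alpha'(X_1)-\alpha(X_1)\overset{P}{\to}0$, since $\hat\alpha'$ is independent of $X_1$. The same statements hold for $X_2$. Fix $\delta>0$. By \eqref{eq:anti}, outside an event of vanishing probability, $\mathcal E$ implies that $|\hat\alpha(X_1)-\hat\alpha(X_2)|\le\delta$ and $\hat M_n(X_1)\ne\hat M_n(X_2)$. For each $i$, however, at most $\delta n$ indices $l$ satisfy both $\hat M_n(X_l)>\hat M_n(X_i)$ and $\hat\alpha(X_l)\le\hat\alpha(X_i)+\delta$. By exchangeability, $\Pr(\mathcal E)\le2\delta$. Since $\delta$ is arbitrary, $\Pr(\mathcal E)=0$.
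\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Part (i) follows from Lemma~\ref{lem:sample} and Theorem~\ref{thm:main}.

In part (ii), bounded convergence gives $\int\mathbb E|\hat\alpha(x)-\alpha(x)|^2d\P(x)\to0$. So every subsequence has a further subsequence along which the integrand tends to $0$ almost everywhere. By Lemma~\ref{lem:sample}, we may apply Lemma~\ref{lem:blow} with $\cV=\{0\}$. Hence the exponent of every stratum is an integer.

In part (iii), for almost every pair $x\ne y$, the ratio $M_n(y)/M_n(x)$ has a limit in $[0,\infty]\setminus\{1\}$. Relation \eqref{eq:ratio} also holds at $X_1$, whose own contribution $1/n$ is negligible. Thus, for almost every $x$, the indicators ${\sf I}(\hat M_n(X_1)\le\hat M_n(x))$ and ${\sf I}(X_1\preceq x)$ agree with probability tending to $1$. It follows that $\hat\alpha_v(x)-n^{-1}\sum_i{\sf I}(X_i\preceq x)\to0$ in mean. The law of large numbers gives pointwise convergence, and bounded convergence gives the integrated version.
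\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Necessity follows from \eqref{eq:tan}. For sufficiency, take $\epsilon=\epsilon_0/8$. If $\mu$ is not rectifiable, take $E$ and $\lambda$ from Lemma~\ref{lem:red}. Almost every point of $E$ is a density point of $E$ and has a flat blow-up with $c\le(1+\epsilon_0/8)^2\lambda\le(1+\epsilon_0/2)\lambda$. This contradicts Lemma~\ref{lem:proj}.
\end{proof}

\subsection{Proofs for the examples}

\begin{proof}[Proof of Corollary~\ref{cor:levy}]
By Theorem~\ref{thm:est}(ii), it suffices to verify (D) with $\omega\equiv s$ for almost every path $(Y_t)$. By monotonicity, it is enough to consider $h=q^{-1/s}$, where $q$ is a power of $2$.

By scaling, $h^{-s}\int\P(B(x,h))\,d\P(x)$ has the law of
$$
q^{-1}\int_0^q\!\!\int_0^q{\sf I}(|Y_t-Y_{t'}|\le1)\,dt\,dt' .
$$
We have $\Pr(|Y_t|\le1)\le\min\{1,Ct^{-2/s}\}$. So the pairs with $|t-t'|>q^{1/5}$ contribute a term with mean $O(q^{(1-2/s)/5})$. The remaining term has bounded mean. It is an average of $q$ variables of size $O(q^{1/5})$ whose range of dependence is $O(q^{1/5})$, so its variance is $O(q^{-2/5})$. By the Borel--Cantelli lemma, $h^{-s}\int\P(B(x,h))\,d\P(x)$ is almost surely bounded. Markov's inequality gives the upper half of (D).

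For the lower half, fix an integer $L$ and cut $[0,1]$ into $Lq$ equal intervals. The events that the path oscillates by more than $h$ on these intervals are independent. Their common probability $p_L$ does not depend on $q$, and $p_L\to0$ as $L\to\infty$. By Hoeffding's inequality, the proportion of intervals on which this happens tends to $p_L$ almost surely. For $t$ in any other interval, $\P(B(Y_t,h))\ge h^s/L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
{\bf Part (a).} Put $\theta_h(\mu,x)=h^{-1}\int e^{-\pi|z-x|^2/h^2}d\mu(z)$. On a line with constant density, $\theta_h$ equals that density. We use two patterns. The \emph{dashed} pattern has density $2$ on $\bigcup_{l\in\mathbb Z}[l,l+1/2]\times\{0\}$. The \emph{doubled} pattern has density $1$ on $\R\times\{0,1\}$.

On the support of either pattern, $1\le\theta_h\le2$ for all $h$. For the doubled pattern, $\theta_h=1+e^{-\pi/h^2}$. For the dashed pattern, the density minus $1$ is odd about both ends of a dash. Its Gaussian smoothing therefore solves the heat equation on the dash, with initial value $1$ and boundary values $0$, and so it lies in $[0,1]$.

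We construct maps $\phi_j:[0,1]\to\R^2$, starting from $\phi_0(t)=(t,0)$. Each $\phi_j$ sends finitely many intervals affinely onto nonoverlapping horizontal segments, on which the image of Lebesgue measure has density $1$ or $2$. The steps are grouped in rounds. In round $l$ we visit the dyadic intervals of length $2^{-l}$, one per step, first from right to left and then from left to right.

On the first pass, each segment in the image of the visited interval has density $1$, and we replace it by a finely scaled dashed pattern. On the second pass, each such segment has density $2$, and we replace it by a finely scaled doubled pattern. For this we cut the parameter range into short intervals, and send the two halves of each to the two lines. In both cases, step $j$ can be made to move points by at most an arbitrarily small $\delta_j$, without creating overlaps. At every step, the density is $1$ to the left of the visited interval and $2$ to its right.

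Given $\phi_{j-1}$, cut its segments at the ends of the interval to be visited. Choose $b_j>0$ such that, for $t$ outside a set $N_j$ of measure $2^{-j}$, the point $\phi_{j-1}(t)$ is at distance at least $b_j$ from the ends of its segment and from all other segments. Next choose $a_j\le\min\{a_{j-1}/2,b_j/10\}$, with $a_0=1$, so small that for $h\le a_j$ the mass beyond distance $b_j/2$ contributes at most $2^{-j}$ to $\theta_h$. We require this for every probability measure and for every scaled copy of a pattern. Finally take $\delta_j\le2^{-j}a_j^2$.

Let $\phi=\lim\phi_j$, and let $\P$ be the image of Lebesgue measure under $\phi$. The kernel in $\theta_h$ is $O(h^{-2})$-Lipschitz. So for $h\ge a_{j+1}$, the steps after step $j$ change $\theta_h$ by $O(2^{-j})$. For $t\notin N_j$ and $a_{j+1}\le h\le a_j$, up to an error $O(2^{-j})$, the value $\theta_h(\P,\phi(t))$ is therefore
$$
\begin{cases}
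1,&\text{if $t$ is to the left of the visited interval},\\
\text{in }[1,2],&\text{if $t$ is in the visited interval},\\
2,&\text{if $t$ is to its right}.
\end{cases}
$$
Almost every $t$ lies in only finitely many $N_j$. Two points $t<t'$ are eventually never in the visited interval together. Hence $\limsup_{h\to0}\theta_h(\P,\phi(t))/\theta_h(\P,\phi(t'))\le1$ for almost all $t<t'$, which is rank stability.

At almost every $x$, the upper bound on $\theta_h$ gives $\P(B(x,h))=O(h)$. This controls the Gaussian tails, and the lower bound on $\theta_h$ then gives $\P(B(x,h))\asymp h$. So (D) holds. Finally, $\theta_h$ has lower limit $1$ and upper limit $2$ almost everywhere. By \eqref{eq:tan} and the same tail bound, $\P$ is not a rectifiable mixture.

{\bf Part (b).} The construction is in the spirit of \citet[Section 6]{Pre}. Let $\nu$ be length measure on the circles of circumference $1$ that are centered at the points $(l,0,0)$, $l\in\mathbb Z$, and are orthogonal to the first axis. By symmetry, $M_\nu(z,\rho)=\rho\,\psi(\rho)$ for all $z$ in the support. The function $\psi$ is continuous and positive, and it tends to $\kappa_1$ at $0$ and at $\infty$. It is not constant: chords are shorter than arcs, so $\psi(\rho)>\kappa_1$ for small $\rho$.

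Let $\mu_0$ be length measure on a circle of circumference $\delta_0=1$. To obtain $\mu_j$, cut every circle of $\mu_{j-1}$ into arcs of equal length $\delta_j$. Replace each arc by a circle of the same length, centered at the midpoint of the arc and lying in the normal plane.

The parameters are chosen as follows. Given $\mu_{j-1}$, take $a_j\le2^{-j}\delta_{j-1}$ so small that every ball of radius $3a_j$ centered on the support meets only one circle, and cylindrical coordinates straighten that circle in the ball with bi-Lipschitz constant at most $1+2^{-j}$. Then take $\delta_j\le2^{-j}a_j^2$ such that $\delta_{j-1}/\delta_j$ is an integer.

The straightening maps $\mu_j$ locally onto a scaled copy of $\nu$. Since $\psi$ is bounded and uniformly continuous in $\log\rho$, we get $M_{\mu_j}(x,h)/h=\psi(h/\delta_j)+o(1)$, uniformly over the support and over $h\le a_j$. As in part (a), later steps contribute $O(2^{-j})$ when $h\ge a_{j+1}$. The limit $\P$ of $\mu_j$ therefore satisfies
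$$
M_\P(x,h)/h=\psi(h/\delta_j)+o(1)\qquad\text{for }a_{j+1}\le h\le a_j,
$$
uniformly over its support. This gives (D) and rank stability. The ranges of $h/\delta_j$ exhaust $(0,\infty)$, so $M_\P(x,h)/h$ has no limit. By \eqref{eq:tan}, $\P$ is not a rectifiable mixture.
\end{proof}

\end{document}
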